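# Polynomial Equivalence Between Deep Steerable and SE(3) Group Convolutional Networks at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for 3D data are usually made equivariant to rigid motions either by steerable convolution, as in Tensor Field Networks (TFNs), or by group convolution on $\mathrm{SE}(3)$. Poulenard, Ovsjanikov and Guibas gave an explicit equivalence between the linear layers of the two designs. Their non-linearities, however, are different: TFNs multiply features through Clebsch–Gordan products, whereas $\mathrm{SE}(3)$-CNNs apply an activation such as ReLU at every rotation. We extend the equivalence to complete networks of any depth, each keeping its own non-linearity. Every network of either kind is approximated to within $\varepsilon$ by a network of the other kind whose size is polynomial in the original size and in $\log(1/\varepsilon)$. The translation is exactly equivariant, adds no spatial convolution, and **keeps the same bandwidth**. It applies to continuous signals and to point clouds. We also show that the error cannot be zero, that gates cannot replace Clebsch–Gordan products, and that the result does not extend to multi-view layers unless #SAT has polynomial-size circuits.

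## 1 Introduction

A 3D object reaches a learning algorithm in an arbitrary pose, and predictions should follow the object when it moves. Two families of architectures guarantee this. Steerable networks [2, 3] attach to each point a list of vectors that rotate by Wigner matrices. Group convolutional networks [5, 6] attach to each point a function on the rotation group. Poulenard, Ovsjanikov and Guibas [1] proved that the Wigner transform turns the linear layers of one family into those of the other, and gave formulas for converting the weights.

This does not say whether the two families compute the same things. A group convolutional network evaluates an activation on a continuum of rotations and then integrates. A steerable network with Clebsch–Gordan products [4] performs finitely many multiplications. In [1] the activation is imported into the steerable network as a new operation. It is evaluated there by sampling rotations, which gives up exact equivariance.

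The obvious translations between the two non-linearities are expensive. Approximating ReLU by a polynomial to within $\varepsilon$ multiplies the bandwidth by about $1/\varepsilon$. Approximating a square by a fixed sum of ReLUs takes about $\varepsilon^{-1/2}$ channels. Errors can grow exponentially with depth, so these methods give only exponential bounds for deep networks, even at a fixed final accuracy.

Our main result, Theorem 4.6, gives translations in both directions with polynomial overhead, polylogarithmic dependence on $1/\varepsilon$, and no increase in bandwidth. On linear layers they are the translation of [1].

## 2 Background and Overview

**Equivalence of layers.** General theories of equivariant linear layers [7] and of non-linear operators [8] place both designs in one formalism. They do not bound the cost of simulating one by the other. Universality theorems for TFNs [9] show that approximation is possible, but give no polynomial bound in terms of a given network.

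**Pointwise operations in the harmonic domain.** Polynomial activations can be evaluated exactly on a sufficiently fine grid [10], and Clebsch–Gordan products can be computed through pointwise products of signals [11]. ReLU behaves differently. A positive rule with $N$ directions approximates the spherical mean of $|\langle v,\cdot\rangle|$, for unit vectors $v$, with worst-case error at least $cN^{-5/4}$ [12]. In the other direction, Yarotsky [13] squares a number with $O(\log(1/\varepsilon))$ ReLUs. His construction cannot be run rotation by rotation in a band-limited network, because every layer removes the high frequencies that it creates.

**Equivariance via frames.** Frame averaging [14], weighted frames [15, 16] and adaptive sampling [17] use rotations that depend on the input. Frames preserve the approximation rates of ordinary networks [18]. We use the idea of weighted frames, but we must compute them inside a TFN of prescribed bandwidth.

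**Equivalence of networks (our contribution).** We show that band-limited ReLU layers multiply efficiently (Theorem 4.2), and that Clebsch–Gordan products evaluate activations efficiently (Theorem 4.5). To our knowledge, the resulting equivalence is new.

## 3 Convolution and CNNs

Let $G=\mathrm{SO}(3)$, with Haar probability measure $\mu$. The group acts on $V_\ell=\mathbb R^{2\ell+1}$, the vectors of *type* $\ell$, by Wigner matrices. A *module of bandwidth $B$* is a finite orthogonal sum of spaces $V_\ell$ with $\ell\le B$.

Let $\mathcal H_B\subset L^2(G)$ be the span of the Wigner coefficients of degree at most $B$, and let $P_B$ be the orthogonal projection onto it. Under left translation, $\mathcal H_B\cong\bigoplus_{\ell\le B}V_\ell^{\,2\ell+1}$. As in [1], we pad with zeros to regard any module of bandwidth $B$ as a subspace of some $\mathcal H_B^c$. Both the Euclidean norm and the $L^2$ norm are written $|\cdot|$.

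Fix bounded Borel steerable kernels $\kappa_r:\mathbb R^3\to V_{\ell_r}$, so that $\kappa_r(Rx)=R\kappa_r(x)$. An *input* is a Borel field $f$ with values in a module, together with a $\sigma$-finite measure $\lambda$ on $\mathbb R^3$, such that
$$\sup_x|f(x)|\le1,\qquad \sup_{x,r}\int|\kappa_r(x-t)|\,d\lambda(t)\le1 .$$
After rescaling compactly supported kernels, this covers Lebesgue measure and point clouds with boundedly many neighbours per location. We fix an arbitrary set $\mathcal X$ of inputs.

**Definition 3.1 ($\mathrm{SE}(3)$-CNN).** An $\mathrm{SE}(3)$-convolution layer maps $F:\mathbb R^3\times G\to\mathbb R^c$ to
$$b+\int\theta_0(S^{-1}R)F(x,S)\,d\mu(S)+\sum_{r,m}\iint\kappa_{rm}(S^{-1}(x-t))\,\theta_{rm}(S^{-1}R)F(t,S)\,d\mu(S)\,d\lambda(t),$$
where the $\theta$'s are matrix-valued. It has *bandwidth $B$* if their entries lie in $\mathcal H_B$ and its output depends only on $P_BF$. An $\mathrm{SE}(3)$-CNN of bandwidth $B$ is a composition of such layers, with a pointwise activation $\xi$ between consecutive layers.

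Every layer built on a finite kernel basis as in [1] has finite bandwidth. Indeed, if the $\theta$'s have degree at most $B'$, then $B=B'+\max\ell_r$ works. Throughout, $\xi$ is one of ReLU, ELU, sigmoid, tanh, softplus, SiLU and GELU.

**Definition 3.2 (TFN).** A linear TFN layer maps $f$ to
$$b+Af(x)+\sum_r\int\beta_r\big(f(t),\kappa_r(x-t)\big)\,d\lambda(t),$$
with $b$ invariant, $A$ linear and equivariant, and $\beta_r$ bilinear and equivariant. A product layer appends to $f(x)$ Clebsch–Gordan (CG) products of pairs of its components. A TFN of bandwidth $B$ is a composition of such layers in which every feature has type at most $B$.

In both definitions, the sum over $r$ is the *spatial* part of the layer. Both kinds of network are exactly $\mathrm{SE}(3)$-equivariant.

**Theorem 3.3 (Equivalence of linear layers [1]).** *The $\mathrm{SE}(3)$-convolution layers of bandwidth $B$ are exactly the linear TFN layers between spaces $\mathcal H_B^c$, precomposed with $P_B$.*

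**Definition 3.4 (Cost).** Let $s\ge2$. A network has *cost at most $s$* if:

- its depth, feature dimensions, bandwidth, number of kernels and kernel degrees are at most $s$;
- its weights, and its features at every point for every input in $\mathcal X$, have norm at most $2^s$.

The bound on features is needed for TFNs, since repeated squaring produces numbers that no CNN with such weights can reach. For CNNs it follows from the other bounds, up to a polynomial change of $s$. We write $\mathrm{poly}$ for a polynomial bound with absolute constants.

## 4 Our contributions

By Theorem 3.3, it remains to compare the two non-linearities at a single point of $\mathbb R^3$. Section 4.1 sets up this comparison, Sections 4.2 and 4.3 treat its two directions, and Section 4.4 states the equivalence. Section 4.5 describes its limits. The proofs are in Appendix B.

### 4.1 Circuits

Between two layers of bandwidth $B$, the activation acts on each channel as the equivariant Lipschitz map
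$$T_B^\xi:\mathcal H_B\to\mathcal H_B,\qquad T^\xi_B(\varphi)=P_B(\xi\circ\varphi).$$

**Definition 4.1 (Circuits).** Let $H\subseteq G$ be a closed subgroup. An *$H$-circuit* is a finite sequence of gates. Each gate is a vector in an orthogonal representation of $H$, obtained from the input and the earlier gates by an $H$-equivariant affine or bilinear map.

- A *CG circuit of bandwidth $B$* is a $G$-circuit whose representations all have bandwidth $B$.
- A *Wigner circuit of bandwidth $B$* is defined in the same way, with $T_B^\xi$ in place of the bilinear maps.
- A *plain circuit* is a circuit for the trivial group in which scalar ReLU gates are also allowed.

A circuit has cost at most $s$ on a set of inputs if its number of gates and its dimensions are at most $s$, and its coefficients and all its values on that set have norm at most $2^s$. The default set is the unit ball.

### 4.2 Products from activations

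**Theorem 4.2 (Squaring with band-limited activations).** *For all $B$ and $p$, some Wigner circuit of bandwidth $B$ and cost $\mathrm{poly}(B,p)$ computes $\varphi\mapsto P_B(\varphi^2)$ to within $2^{-p}$ on the unit ball of $\mathcal H_B$.*

The difficult case is ReLU. Up to affine terms, $\varphi^2$ is an average of $(\varphi-a)_+$ over thresholds $a$. Our circuit uses a few thresholds that depend on the input. It reconstructs the orbit of $\varphi$ in its scalar channels, and then computes a short quadrature rule that is accurate on that orbit.

### 4.3 Activations from products

We first evaluate $T_B^\xi$ without regard to symmetry, and then make the computation equivariant. This takes two tools.

**Lemma 4.3 (Integration of positive parts).** *Given $f,g\in\mathbb Q[x,y,z]$ in dense form, $\int_{[0,1]^3}f_+\,g$ can be computed to within $2^{-p}$ in time polynomial in $p$ and the input length.*

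Volumes of semi-algebraic sets are computed to high precision in [19], but the bound given there in terms of the degree is conditional. We therefore include a direct proof.

Say that $\Phi$ is an *$\varepsilon$-average of $A$ over $H$* if, for all $|y|\le1$, the vector $\Phi(y)$ lies within $\varepsilon$ of the convex hull of $\{hA(h^{-1}y):h\in H\}$. If $A$ is within $\varepsilon'$ of an $H$-equivariant map, then $\Phi$ is within $\varepsilon+\varepsilon'$ of that map.

**Lemma 4.4 (Averaging at fixed bandwidth).** *Let $A$ be a plain circuit of cost $s$ between modules of bandwidth $B$. Some CG circuit of bandwidth $B$ and cost $\mathrm{poly}(B,s,p)$ is a $2^{-p}$-average of $A$ over $G$.*

**Theorem 4.5 (Activations by Clebsch–Gordan products).** *For all $B$ and $p$, some CG circuit of bandwidth $B$ computes $T^\xi_B$ to within $2^{-p}$ on the ball of radius $2^p$, with cost $\mathrm{poly}(B,p)$ on that ball.*

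### 4.4 Relation between deep TFNs and $\mathrm{SE}(3)$-CNNs

Two networks are *$\varepsilon$-close* if their outputs differ by at most $\varepsilon$ at every point of $\mathbb R^3$, for every input in $\mathcal X$.

**Theorem 4.6 (Equivalence between TFNs and $\mathrm{SE}(3)$-CNNs).** *There is an absolute constant $C$ such that the following hold for every $B\ge0$, every $p\ge1$ and each of the activations $\xi$ above.*

1. *Every $\mathrm{SE}(3)$-CNN of bandwidth $B$ and cost $s$ is $2^{-p}$-close to a TFN of bandwidth $B$ and cost at most $(s+p)^C$.*
2. *Every TFN of bandwidth $B$ and cost $s$ is $2^{-p}$-close to an $\mathrm{SE}(3)$-CNN with activation $\xi$, bandwidth $B$ and cost at most $(s+p)^C$.*

*In both cases the new network uses the same kernels $\kappa_r$ and the same number of layers with a spatial part.*

Thus the Haar integrals in a ReLU network can be replaced by polynomially many multiplications, without losing exact equivariance. Applying both parts also shows that all seven activations give polynomially equivalent $\mathrm{SE}(3)$-CNNs at each bandwidth.

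### 4.5 Limits of the equivalence

A *multi-view* layer processes each rotation separately. In [1] it appears as an $\mathrm{SE}(3)$-convolution whose rotational kernel is a Dirac mass, so its bandwidth is infinite.

**Proposition 4.7 (Necessity of the hypotheses).** *Let $\mathcal X$ consist of all inputs on a one-point cloud.*

1. *Some fixed ReLU $\mathrm{SE}(3)$-CNN is $2^{-p}$-close only to TFNs of cost at least $p-O(1)$.*
2. *For $B\ge2$, Theorem 4.6(1) fails at any cost if product layers are replaced by norm or gated non-linearities.*
3. *If Theorem 4.6(1) held for ReLU networks with hidden multi-view layers, even with a polynomial increase in bandwidth, then #SAT would have Boolean circuits of polynomial size.*

## 5 Conclusion

The equivalence between steerable and group convolution extends from linear layers to deep networks. At any fixed bandwidth, the choice between Clebsch–Gordan products and pointwise activations changes the cost of a computation only polynomially. This is a statement about expressive power. Our exponent $C$ is large, and we make no claim about training or practical speed. Finding the best exponent remains open.

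## A Background material

### A.1 Harmonic analysis on $\mathrm{SO}(3)$

We use the following standard facts.

**Products.** We have $V_a\otimes V_b\cong\bigoplus_{c=|a-b|}^{a+b}V_c$, with orthogonal projections $Q^c$. An equivariant bilinear map between modules is a linear combination of CG products $Q^c(x\otimes y)$ of components. The coefficients are bounded by its norm times a polynomial in the dimensions.

**Band-limited functions.** Let $\chi_\ell$ be the character of $V_\ell$, and put $k_B=\sum_{\ell\le B}(2\ell+1)\chi_\ell$. Then $P_B\varphi=\int\varphi(S)\,Sk_B\,d\mu(S)$. Every $\varphi\in\mathcal H_B$ satisfies $\|\varphi\|_\infty\le(\dim\mathcal H_B)^{1/2}|\varphi|$. By Bernstein's inequality, it is $B\|\varphi\|_\infty$-Lipschitz for the rotation angle metric.

**Subgroups.** Let $K\cong\mathrm O(2)$ be the stabilizer of the line $\mathbb Re_3$. A proper closed subgroup of $G$ is either conjugate to a subgroup of $K$ or *polyhedral*, meaning tetrahedral, octahedral or icosahedral. A polyhedral group has order at most 60 and fixes no nonzero vector in $V_1$ or $V_2$. Each of its real irreducible representations occurs in one of $V_0,\dots,V_3$.

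**Frequencies.** Realize $V_\ell$ as the harmonic polynomials of degree $\ell$, with the $L^2$ norm on the sphere. Under $K$ it splits into inequivalent, absolutely irreducible spaces $E_{\ell,m}$ of frequency $m=0,\dots,\ell$. The generator $X_3$ of rotations about $e_3$ satisfies $X_3^2=-m^2$ on $E_{\ell,m}$. For $m<\ell$, the derivative $\partial_3:E_{\ell,m}\to E_{\ell-1,m}$ is an isometry multiplied by $\big((2\ell+1)(\ell^2-m^2)/(2\ell-1)\big)^{1/2}$.

**Lemma A.1 (Prescribed values).** *Let $V,W$ be modules, and let $\omega\in V$ have stabilizer $G_\omega$. Every $G_\omega$-fixed $w\in W$ is the value at $\omega$ of an equivariant polynomial map $V\to W$.*

*Proof.* Approximate the continuous map $g\omega\mapsto gw$ by polynomials and average over $G$. The attainable values thus form a dense linear subspace of the finite-dimensional fixed space. ∎

### A.2 Elementary circuits

**Stability.** In a circuit or network of cost $s$, each step is $2^{O(s)}$-Lipschitz within distance 1 of its true arguments. By induction, errors of size $\delta\le2^{-\mathrm{poly}(s)}$ in the input and in every step change all values by at most $2^{\mathrm{poly}(s)}\delta$. We may therefore replace steps by approximations that are accurate to $p+\mathrm{poly}(s)$ bits on a slightly larger ball.

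A *clipped* circuit may also use the gate $\mathrm{clip}(v)=v/\max(1,|v|)$. Both clipped circuits and ReLU circuits compute $\mathrm{ramp}(t)=\min(1,t_+)$.

**Lemma A.2 (Removing ReLU and clip).** *Scalar ReLU gates and clip gates can be removed from a circuit of cost $s$, with error $2^{-p}$ and cost $\mathrm{poly}(s,p)$, without introducing new nontrivial representations.*

*Proof.* The odd map $\psi(u)=u(3-u^2)/2$ preserves $[0,1]$. It satisfies $\psi(u)\ge\frac{11}8u$ on $[0,\frac12]$ and $1-\psi(u)\le\frac58(1-u)$ on $[\frac12,1]$. So $k=O(q)$ iterations bring $[2^{-q},1]$ within $2^{-q}$ of 1. Hence $t\,\psi^{\circ k}(t/M)$ is within $M2^{-q}$ of $|t|$ on $[-M,M]$.

This gives ReLU, and therefore an approximation $\tau$ of $\max(1,|v|^2)$ for $|v|\le M$. Start from $z=1/(M+2)$ and iterate $z\mapsto z(3-\tau z^2)/2$. Then $z\sqrt\tau$ evolves by $\psi$, so $zv$ approximates $\mathrm{clip}(v)$. Stability finishes the proof. ∎

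**Saturation.** Given a circuit of cost $s$ on some set, follow its input and every gate by $v\mapsto2^s\mathrm{clip}(2^{-s}v)$. This changes nothing on that set. It makes the circuit globally bounded and globally Lipschitz, with constants $2^{\mathrm{poly}(s)}$.

**Gluing.** Suppose that circuits compute weights $w_1,\dots,w_N\in[0,1]$, at least one of which equals 1 at each input. Suppose that $\Phi_i$ has cost $s$ on the set where $w_i>0$. Saturate each $\Phi_i$, and put
$$y_0=0,\qquad y_i=(1-w_i)y_{i-1}+w_i\Phi_i.\tag{1}$$
Then $y_N$ is a convex combination of those $\Phi_i$ with $w_i>0$, and the added cost is $\mathrm{poly}(N,s)$. We call the pairs $(w_i,\Phi_i)$ *branches*.

**Boolean computation.** A polynomial-time algorithm has Boolean circuits of polynomial size. We implement these by the gates $1-a$ and $(a+b-1)_+$, which preserve $[0,1]$ even on non-Boolean values. To read real inputs we use shifted grids, as in [20].

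**Lemma A.3 (Readers).** *For inputs in $[-M,M]^n$, $M\ge1$, there are $n+1$ circuits of cost $\mathrm{poly}(n,q,\log M)$, using only affine and ReLU gates, with the following properties. Each outputs a weight and a string, all with values in $[0,1]$. At every input, some weight equals 1. Whenever a weight is positive, its string is binary and encodes every coordinate to within $4M2^{-q}$.*

*Proof.* Rescale the inputs to $[0,\frac12]$ and put $\zeta=2^{-q}/(4n+4)$. Reader $j\in\{0,\dots,n\}$ adds $4j\zeta$ to every coordinate. Iterating the tent map $q+1$ times computes $2^{q+1}\mathrm{dist}(x,2^{-q}\mathbb Z)$. Let $d$ be the least such distance over the shifted coordinates, and use the weight $\mathrm{ramp}(d/\zeta-1)$. Each coordinate is at distance less than $2\zeta$ from the grid for at most one $j$, so some weight is 1.

Extract $q$ digits by repeating $b=\mathrm{ramp}((x-\frac12)/\zeta)$ and $x\leftarrow2x-b$. These digits are correct when $d>\zeta$. ∎

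## B Proofs of theorems

### B.1 Proof of Theorem 3.3

We include a proof to fix normalizations. It suffices to treat one input and one output channel. The $r$-th spatial term in Definition 3.1 equals $\int\beta(F(t,\cdot),\kappa_r(x-t))\,d\lambda(t)$, where
$$\beta(\varphi,v)=\sum_m\int\varphi(S)\,(S^{-1}v)_m\,S\theta_{rm}\,d\mu(S).$$
This map is bilinear and equivariant.

Conversely, let $\beta:\mathcal H_B\times V_{\ell_r}\to\mathcal H_B$ be bilinear and equivariant. Then
$$\beta(P_B\varphi,v)=\int\varphi(S)\,S\beta(k_B,S^{-1}v)\,d\mu(S),$$
which is the previous formula with $\theta_{rm}=\beta(k_B,e_m)$. Likewise, $A$ corresponds to $\theta_0=Ak_B$. The norms of the weights change by factors polynomial in the dimensions. ∎

### B.2 Proof of Lemma 4.3

We use cylindrical decomposition with holomorphic continuation, in the spirit of [23]. In a fixed number of variables, resultants and squarefree parts are computable in polynomial time [21]. So are $q$-bit approximations to the complex roots of an integer polynomial [22].

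Add a sufficiently small multiple of $z^{\deg f+1}$ to $f$, so that its leading coefficient in $z$ is constant. Let $\mathrm{sqf}$ denote the squarefree part, scaled to have integer coefficients. Define the nonzero polynomials
$$P=\mathrm{sqf}\big(z(z-1)f\big),\qquad U=y(y-1)\,\mathrm{Res}_z(P,\partial_zP),$$
$$M=\mathrm{sqf}\,\mathrm{Res}_w\big(U(x,w),U(x,2y-w)\big),\qquad E=u\cdot\mathrm{Res}_y(M,\partial_yM),$$
where $u(x)$ is the leading coefficient of $U$ in $y$. If $E(x)\ne0$, the roots of $M(x,\cdot)$ are simple, and they are the midpoints of pairs of roots of $U(x,\cdot)$. They include the roots of $U(x,\cdot)$ and, for real $x$, their real parts.

Put $I(x)=\int_0^1\!\int_0^1f_+g\,dy\,dz$.

**Claim.** *Let $x_0\in[0,1]$ and $2^{-q}\le\rho\le1$. If $E$ has no zero in the open disc $D(x_0,\rho)$, then $I$ extends holomorphically to $D'=D(x_0,\rho/N)$, with $|I|\le2^N$. Here $N$ is polynomial in $q$ and the input length.*

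On $D(x_0,\rho)$, the roots $\eta_i(x)$ of $M$ are distinct holomorphic functions, and they include the constants 0 and 1. By continuity, whether $\eta_i(x)$ is a root of $U$ does not depend on $x$.

On $D(x_0,\rho/2)$, every integer polynomial dividing $E$ has modulus at least $(\rho/2)^{\deg E}$. Apply this to the leading coefficient and the discriminant of $M$. It gives $|\eta_i|\le2^{\mathrm{poly}}$ and $|\eta_i-\eta_j|\ge2^{-\mathrm{poly}}$ for $i\ne j$. Now apply the Borel–Carathéodory inequality to $\log(\eta_i-\eta_j)$. For a polynomial $N$, the argument of each difference stays on $D'$ strictly within $\pi/4$ of its value at $x_0$.

Let $\alpha,\beta$ be roots of $M$ that are consecutive real roots in $[0,1]$ at $x_0$. They remain real and ordered for real $x\in D'$. Put
$$y(x,t)=(1-t)\alpha(x)+t\beta(x),\qquad 0<t<1 .$$
Let $\eta$ be a root of $U$ other than $\alpha,\beta$. At $x_0$, its real part is not strictly between $\alpha$ and $\beta$. So $\alpha-\eta$ and $\beta-\eta$ lie in a common closed quadrant at $x_0$, and hence in a common open half-plane on $D'$. Therefore $y(x,t)$ is never a root of $U$.

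On the simply connected set $D'\times(0,1)$, the roots $\zeta_k(x,t)$ of $P(x,y(x,t),\cdot)$ are thus distinct, continuous, and holomorphic in $x$. They are bounded by $2^{\mathrm{poly}}$, because $P$ has constant leading coefficient. For real $x$, the order of the real roots and the signs of $f$ between them do not change.

Put $\Gamma=\int_0^zfg\,dz$. The interval $[\alpha,\beta]$ contributes to $I(x)$ the quantity
$$(\beta(x)-\alpha(x))\int_0^1\sum_kc_k\,\Gamma\big(x,y(x,t),\zeta_k(x,t)\big)\,dt,$$
with constants $c_k\in\{0,\pm1\}$. This is holomorphic on $D'$ and bounded by $2^{\mathrm{poly}}$. Summing over the intervals and enlarging $N$ proves the claim.

**Quadrature.** Approximate the real parts of the roots of $E$ to within $2^{-q}$. Bisect $[0,1]$ repeatedly. Keep an interval $J$ as soon as its distance from these approximations is at least $2|J|$, and discard any other interval that reaches length $2^{-q}$. We keep $O(1+q\deg E)$ intervals and discard total length $O(2^{-q}\deg E)$. The discarded part is negligible for a polynomial $q$.

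At every point of a kept interval, the claim applies with $\rho=|J|$. Cut $J$ into $4N$ equal pieces. By Cauchy's estimate, interpolating $I$ at $n$ equally spaced nodes of a piece has error at most $2^N4^{-n}$. Hence $\int I$ reduces to polynomially many values $I(x)$, needed to polynomially many bits. The nodes and quadrature weights are rationals of polynomial length.

Each value $I(x)$ is a double integral of the same kind. The same reduction, with a dummy middle variable, turns it into single integrals. These are computed by approximating the roots of a univariate polynomial. The recursion has constant depth, so the total time is polynomial. ∎

**Corollary B.1.** *From binary coordinates of $\varphi\in\mathcal H_B$, Boolean circuits compute $T_B^\xi(\varphi)$ and $P_B(\varphi_+^2)$ to within $2^{-p}$. Their size is polynomial in $B$, $p$ and the input length.*

*Proof.* We first approximate $\xi$ uniformly to within $2^{-q}$ by a continuous rational spline of description length $\mathrm{poly}(q)$. Outside an interval $[-O(q),O(q)]$, each of our activations is within $2^{-q-2}$ of a rational affine function on either side. On each interval $[i/4,(i+1)/4]$ inside, it extends holomorphically to the unit neighbourhood, with bound $O(q)$. Interpolate rounded values at $O(q)$ equally spaced nodes, including the endpoints. The resulting spline has the form $c_0(t)+\sum_i(t-t_i)_+c_i(t)$, with polynomials $c_i$.

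Next use Euler angles scaled to $[0,1]^3$. The basis functions of $\mathcal H_B$ and the Haar density are trigonometric polynomials with frequencies $O(B+1)$. Replace them by rounded Taylor polynomials of degree $O(B+q)$, hard-wired into the circuit. Up to a negligible error for polynomial $q$, every required coordinate is now a sum of polynomially many integrals of the form in Lemma 4.3. ∎

### B.3 Proof of Theorem 4.2

By scaling, assume that $\|\varphi\|_\infty\le\frac12$. If $\xi$ is not ReLU, it is analytic near some $t_0$ with $\xi'(t_0)\xi''(t_0)\ne0$. Then
$$P_B(\varphi^2)=\frac{T_B^\xi(t_0+h\varphi)+T_B^\xi(t_0-h\varphi)-2\xi(t_0)}{h^2\xi''(t_0)}+O(h),$$
and we take $h=2^{-p-O(1)}$.

Now let $\xi$ be ReLU. Write $T=T_B^\xi$, $n=\dim\mathcal H_B$ and $t=2^{-q}$, with $q$ chosen at the end. On constant functions, $T$ is the scalar ReLU, so readers and Boolean gates are available. For an interval $J=[a,b]$, put
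$$\Gamma_\varphi(J)=\frac1{b-a}\int_a^bT(\varphi-c)\,dc=\frac{P_B\big((\varphi-a)_+^2-(\varphi-b)_+^2\big)}{2(b-a)}.\tag{2}$$
Since $P_B(\varphi^2)=4\Gamma_\varphi([-1,1])-2\varphi-1$, it suffices to compute $\Gamma_\varphi([-1,1])$.

**Step 1: the support function of the orbit.** For $z\in\mathcal H_B$, let
$$\sigma(z)=\max_R\langle\varphi,Rz\rangle=\max_{x\in G\varphi}\langle x,z\rangle .$$
This is a max filter in the sense of [24]. For fixed $z$ with $|z|\le2\sqrt n$, the function $\psi(R)=\langle\varphi,Rz\rangle/\sqrt n$ lies in $\mathcal H_B$ and satisfies $\|\psi\|_\infty\le1$. It depends linearly and equivariantly on $\varphi$.

The mean of $T(\psi-a)$ is $\int(\psi-a)_+\,d\mu$, which vanishes if $a\ge\max\psi$. If $a\le\max\psi-\eta$ with $0<\eta\le1$, Bernstein's inequality shows that it is at least $\gamma=c\eta^4/(B+1)^3$. Define
$$a_0=-1,\qquad a_{k+1}=a_k+2^{-k}\,\mathrm{ramp}\Big(\gamma^{-1}\int(\psi-a_k-2^{-k})_+\,d\mu\Big).$$
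We claim that $a_k\le\max\psi\le a_k+2^{1-k}+\eta$ for all $k$. If the ramp is positive, then $a_k+2^{-k}<\max\psi$, which preserves the lower bound. If the ramp is less than 1, then $\max\psi<a_k+2^{-k}+\eta$, which gives the next upper bound. If it equals 1, the upper bound is unchanged.

So $\sigma(z)$ can be computed to $q$ bits with cost $\mathrm{poly}(B,q)$.

**Step 2: a point near the orbit.** Fix an orthonormal basis $e_1,\dots,e_n$ of $\mathcal H_B$, and put
$$\Delta_\varphi(z)=\sum_i\big(\sigma(z+te_i)+\sigma(z-te_i)-2\sigma(z)\big).$$
The function $\sigma$ is convex and 1-Lipschitz. So each term is nonnegative, and its integral over $z_i\in[0,1]$ is at most $2t^2$ by telescoping. For uniform $z\in[0,1]^n$, we therefore have $\Delta_\varphi(z)\le4nt^2$ with probability at least $\frac12$.

Also $|\Delta_\varphi(z)-\Delta_{\varphi'}(z)|\le8n^{3/2}|\varphi-\varphi'|$. Take a union bound over a net of inputs with spacing $t^2/(8\sqrt n)$. It yields a fixed set $Z$ of $\mathrm{poly}(n,q)$ points such that $\min_{z\in Z}\Delta_\varphi(z)\le5nt^2$ for every input.

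Suppose we are given binary approximations, within $t^2$, to all $\sigma(z)$ and $\sigma(z\pm te_i)$ for $z\in Z$. Choose the $z$ with the least computed $\Delta_\varphi(z)$. Its true value is at most $13nt^2$. Let $x\in G\varphi$ attain $\sigma(z)$. Then
$$\frac{\sigma(z)-\sigma(z-te_i)}t\le x_i\le\frac{\sigma(z+te_i)-\sigma(z)}t .$$
Hence the computed forward differences form a rational vector $y$ with $|y-x|\le15n^{3/2}t$.

**Step 3: a quadrature rule.** We use recombination, as in [25]. We maintain probability weights $\pi_J$ on at most $n+1$ intervals, starting with weight 1 on $[-1,1]$. Each round does the following.

1. Bisect each interval and split its weight equally. This preserves $\sum\pi_J\Gamma_y(J)$.
2. Compute the new vectors $\Gamma_y(J)$ to within $t$, using (2) and Corollary B.1.
3. Find probability weights on at most $n+1$ of the computed vectors with the same barycentre. These exist by Carathéodory's theorem, and are found in polynomial time as a vertex of a rational polytope.
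4. Round the weights to multiples of $t$, keeping their sum equal to 1.

A round changes $\sum\pi_J\Gamma_y(J)$ by $O(nt)$. After $q$ rounds the intervals have length $2t$, and we replace each by its midpoint $a_J$.

The map $T$ is 1-Lipschitz and the weights sum to 1, so the rule remains accurate when $y$ is replaced by $x$. By equivariance, it is equally accurate at $\varphi$:
$$\Big|\sum_J\pi_JT(\varphi-a_J)-\Gamma_\varphi([-1,1])\Big|\le\mathrm{poly}(n,q)\,t.\tag{3}$$
A Boolean circuit of size $\mathrm{poly}(n,q)$ carries out Steps 2 and 3, and outputs the digits of the $\pi_J$ and $a_J$.

**Step 4: applying the rule.** For $\|v\|_\infty\le M$, define
$$\mathrm{Sw}(w,v)=T\big(v+M(2w-1)\big)-T\big(M(2w-1)\big).$$
Then $\mathrm{Sw}(0,v)=0$ and $\mathrm{Sw}(1,v)=v$. For every $w$, we have $\mathrm{Sw}(w,v)=P_B(\vartheta v)$ for some function $\vartheta:G\to[0,1]$. We can thus multiply by $\pi_J$ one digit at a time, and evaluate the sum in (3).

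Apply the readers of Lemma A.3 to the values from Step 1, and run Steps 2–4 after each reader. This gives pairs $(w_i,\Phi_i)$. Every $\Phi_i$ is bounded by $\mathrm{poly}(n)$, and it has the accuracy (3) whenever $w_i>0$. In place of (1), use
$$y_0=0,\qquad y_i=y_{i-1}+\mathrm{Sw}(w_i,\Phi_i-y_{i-1})=P_B\big((1-\vartheta)y_{i-1}+\vartheta\Phi_i\big).$$
The last expression gives $|y_i|\le|y_{i-1}|+|\Phi_i|$, so a polynomial $M$ suffices.

If $w_i=1$, then $y_i=\Phi_i$. If $w_i=0$, nothing changes. Otherwise, the error of $y_i$ is at most the sum of the errors of $y_{i-1}$ and $\Phi_i$. Since some $w_i$ equals 1, the final error is $\mathrm{poly}(n,q)2^{-q}$. A polynomial $q$ completes the proof. ∎

### B.4 Proof of Lemma 4.4

We extract from the input a coset of $K$ or of a polyhedral group, and average over rotations in that coset. Five auxiliary lemmas keep all types at most $B$.

**Lemma B.2 (No higher types are needed).** *Every equivariant polynomial map between modules of bandwidth $B$ is computed exactly by a CG circuit of bandwidth $B$.*

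*Proof.* Polarize, and pair with the output. It suffices to show that every invariant multilinear form on $V_{\ell_1}\times\dots\times V_{\ell_N}$, with all $\ell_i\le B$, is a linear combination of trees of CG tensors whose edges have type at most $B$. Rooting the trees at the output then gives the circuit. The case $N\le3$ is immediate.

Complexify, so that $V_\ell$ becomes $\mathrm{Sym}^{2\ell}\mathbb C^2$. By Kempe's classical theorem (see [26]), the invariant forms are spanned by the bracket monomials of non-crossing loopless multigraphs on $N$ points of a circle, with degrees $2\ell_i$. Each edge contracts two indices with the determinant.

Such a graph is outerplanar, so some vertex $i$ has at most two neighbours. Hence $e\ge\ell_i$ edges join $i$ to some $j\ne i$. The form then factors through
$$V_{\ell_i}\otimes V_{\ell_j}\to\mathrm{Sym}^{2\ell_i-e}\mathbb C^2\otimes\mathrm{Sym}^{2\ell_j-e}\mathbb C^2 .$$
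The target has types at most $\ell_i+\ell_j-e\le B$. So arguments $i$ and $j$ enter only through their CG products of type at most $B$. Induct on $N$, and take real parts at the end. ∎

This lemma gives no bound on cost. We apply it only to a fixed finite list of maps.

**Lemma B.3 (Descent to small types).** *For each $\ell\ge1$ there are $\mathrm{poly}(\ell)$ maps $u:V_\ell\to V_j$, with $1\le j\le\min(\ell,12)$, such that $\max_u|u(y)|\ge2^{-\mathrm{poly}(\ell)}$ for every unit vector $y$. Each is a composition of CG squares of decreasing types, and has degree $O(\ell)$.*

*Proof.* For $\ell\le12$, take the identity. For $\ell\ge13$ we use a Delsarte-type estimate. Bounds of the same square-root order are known for permutation-invariant quantum codes [27, 28].

Put $d=2\ell+1$ and $m=\lfloor\sqrt{3\ell+1}\rfloor$, so that $2m<\ell$. Define
$$y_j=Q^j(y\otimes y),\qquad \phi(R)=\langle y,Ry\rangle,\qquad k=\frac{(\chi_0+\dots+\chi_m)^2}{m+1}=\sum_{j\le2m}k_j\chi_j .$$
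Since $k$ is a probability density, $k_j\le2j+1$. Also $\phi(R)^2=\sum_j\langle y_j,Ry_j\rangle$ and $|y_0|^2=1/d$. Therefore
$$\int k\phi^2\,d\mu=\sum_{j\le2m}\frac{k_j|y_j|^2}{2j+1}\le\frac1d+\sum_{j=1}^{2m}|y_j|^2 .$$
The average of $\phi$ under conjugation is $\chi_\ell/d$, and $\chi_\ell^2=\sum_{j\le2\ell}\chi_j$. By Jensen's inequality,
$$d^2\!\int k\phi^2\,d\mu\ge\sum_jk_j=\frac1{m+1}\sum_{a,b=0}^m\big(2\min(a,b)+1\big)=\frac{2(m+1)^2+1}3\ge d+\frac23 .$$
Thus $\sum_{j=1}^{2m}|y_j|^2\ge2/(3d^2)$.

Now recurse on every $y_j$ with $1\le j\le2m$. Since $2m\le4\sqrt\ell$, induction gives $O(\ell^2)$ maps, of degree $O(\ell)$. Along a suitable path, each of at most $\ell$ steps loses a factor $\mathrm{poly}(\ell)$, which the later steps raise to a power $O(\ell)$. ∎

**Lemma B.4 (Rounding to an orbit).** *For each $1\le j\le12$ there are finitely many unit vectors $\omega\in V_j$, with invariant polynomials $\Omega_\omega$ and equivariant polynomial maps $N_\omega:V_j\to V_j$, such that the following hold for every unit vector $u$.*

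1. *$\Omega_\omega(u)<1$ for some $\omega$.*
2. *If $\Omega_\omega(u)\le2$, then $\mathrm{dist}(N_\omega^{\circ k}(u),G\omega)\le2^{-k}$ for all $k$.*

*Proof.* Fix a unit vector $\omega$. The nearest-point projection $\pi$ onto $G\omega$ is smooth and equivariant near a closed tube of some radius $\rho\le1$. Approximate $\pi$ in $C^1$ by a polynomial map, and average over $G$. By Lemma A.1, an arbitrarily small correction makes the resulting map $N$ fix $\omega$.

So we may assume that $N=\pi$ on the orbit and $\|d(N-\pi)\|\le\frac12$ on the tube. Integrating along the segment from $\pi(u)$ to $u$ gives $|N(u)-\pi(u)|\le\frac12|u-\pi(u)|$.

Choose an invariant polynomial $\Omega$ within $\frac12$ of $3\,\mathrm{dist}(\cdot,G\omega)/\rho$ on the unit sphere. Then $\Omega(\omega)<1$, and unit vectors with $\Omega\le2$ lie in the tube. By compactness, finitely many of the sets $\{\Omega<1\}$ cover the sphere. ∎

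Moving each $\omega$ within its orbit, we assume that $G_\omega$ is either polyhedral or contained in $K$. Put $H_\omega=G_\omega$ in the first case, and $H_\omega=K$ in the second.

By Lemma A.2, we may assume that $A$ has only affine and bilinear gates. It is $2^{\mathrm{poly}}$-Lipschitz on the unit ball. For the rest of this section, $\mathrm{poly}$ refers to $B,s,p$, and $n$ is the input dimension.

**The invariant branch.** We use the following branch for both $H=\mathrm{SO}(2)$ and $H=G$. Let $\Pi$ be the projection onto the $H$-fixed vectors, and set
$$w_0=\mathrm{ramp}\big(2-|y-\Pi y|^2/\eta^2\big),\qquad\Phi_0=\Pi A(\Pi y).\tag{4}$$
If $w_0>0$, then $\Phi_0$ is within $2^{\mathrm{poly}}\eta$ of $\int_HhA(h^{-1}y)\,dh$. Choose $\eta=2^{-\mathrm{poly}}$ to make this error negligible. If $w_0<1$, some nontrivial irreducible component of $y$ has norm at least $\eta/\sqrt n$.

**Lemma B.5 (Averaging over subgroups).** *Let $H$ be polyhedral or equal to $K$. Some $H$-circuit of polynomial cost is a $2^{-p}$-average of $A$ over $H$. For $H=K$, it uses only frequencies at most $B$.*

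*Proof.* Let $H'\subset H$ have bounded index, and let $A'$ be an $H'$-circuit between representations of $H$. Replace each gate $a$ by the function $h\mapsto a(h^{-1}y)$, which lies in an induced representation, and operate pointwise. This gives an $H$-circuit for the mean of $hA'(h^{-1}y)$ over $H/H'$.

Taking $H'$ trivial settles the polyhedral case. Taking $H'=\mathrm{SO}(2)\subset K$ leaves the frequencies unchanged, so it remains to average over $\mathrm{SO}(2)$.

Write the nontrivial components of $y$ as complex numbers $z_i$, on which a rotation $\zeta\in\mathrm U(1)$ acts by $\zeta^{m_i}$, with $1\le m_i\le B$. Put $\gamma=\eta/(2\sqrt n)$. In addition to (4), use one branch for each $j$, with weight $\mathrm{ramp}(|z_j|^2/\gamma^2-1)$. Some weight then equals 1.

On branch $j$, the number $u=\mathrm{clip}(z_j/\gamma)$ has modulus 1 and frequency $m=m_j$. We average over the $m$ rotations with $\zeta^m=u$. On this set, write each scalar gate of $A(\zeta^{-1}y)$ as $\sum_{k=0}^{m-1}c_k\zeta^{-k}$. The coefficient $c_k$ has frequency $k$ and is bounded by the values of the gate. The coefficients are computed as follows.

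- An input coordinate $z$, or a conjugate of one, of frequency $am+k$ has the single coefficient $c_k=z\bar u^{\,a}$.
- Affine gates act coefficientwise, with constants added to $c_0$.
- In a product, $c_kc'_{k'}$ contributes to index $k+k'$ if $k+k'<m$. Otherwise $(c_k\bar u)c'_{k'}$ contributes to index $k+k'-m$.
- The average of $\zeta A(\zeta^{-1}y)$, in an output coordinate of frequency $am+k$, is $c_ku^a$.

Multiplying by one factor $u$ or $\bar u$ at a time keeps all frequencies in $[-B,B]$. Glue the branches by (1), and apply Lemma A.2. ∎

**Lemma B.6 (Lifting to $G$).** *Let $\omega$ be one of the vectors of Lemma B.4, of type at most $B$. Let $A'$ be the $H_\omega$-circuit of Lemma B.5. Some CG circuit of bandwidth $B$ maps $(g\omega,gy)$ to $gA'(y)$ for all $g\in G$ and $|y|\le1$, with polynomial cost on these inputs.*

*Proof.* Write $H=H_\omega$. Say that an $H$-equivariant map $\tau$ *lifts* if $(g\omega,gx)\mapsto g\tau(x)$ has such a circuit. Lifts can be added and composed.

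First let $\tau$ be constant, linear or bilinear, between $H$-invariant subspaces of modules of bandwidth $B$ and bounded dimension. Extend it by zero on the orthogonal complements. By Lemma A.1, $\tau=C(\omega)$ for an equivariant polynomial $C$ with values in the space of such maps. Lemma B.2, applied to $(u,x)\mapsto C(u)(x)$, lifts $\tau$. It suffices to do this for finitely many basis maps, so their cost is bounded. We call these maps *small*.

Model each irreducible representation of $H$ that occurs by a subspace $E$ of some $V_\ell$ with $\ell\le B$, using $V_0$ for the trivial one. Decompose all gates of $A'$ into these models. It remains to lift the linear and bilinear maps between models, and the linear maps $V_\ell\to E$ and $E\to V_\ell$ for $\ell\le B$.

*Polyhedral case.* Here $B\ge3$, because $H$ fixes $\omega$. Take the models inside $V_0,\dots,V_3$. Maps between models are then small, and so are the maps involving $V_\ell$ for $\ell\le180$.

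Let $\ell>180$. Each coordinate $x_i$ of $\mathbb R^3$ is a root of $\prod_{h\in H}(X-hx_i)$. The non-leading coefficients of these three polynomials are at most 180 homogeneous $H$-invariants $\phi_\nu$, of degree at most 60. Reduce repeatedly by the three monic equations. Every monomial of degree $\ell$ becomes a sum $\sum_\alpha\phi^\alpha r_\alpha$, with $\deg r_\alpha<180$ and coefficients at most $60^\ell$. There are polynomially many multi-indices $\alpha$.

Every linear functional on $V_\ell$ is a constant-coefficient differential operator of order $\ell$. So every $H$-linear map $\tau:V_\ell\to E$ can be written as
$$\tau=\sum_\alpha\tau_\alpha\circ\phi^\alpha(\partial),$$
where $\tau_\alpha$ is defined on a space of type less than 180 and $\|\tau_\alpha\|\le2^{\mathrm{poly}}\|\tau\|$. Averaging over $H$ makes each $\tau_\alpha$ equivariant, and hence small.

The constants $\phi_\nu$ are small, and $(\phi,x)\mapsto\phi(\partial)x$ is a $G$-equivariant bilinear map that lowers the type of $x$. So $\tau$ lifts. Transposing each factor lifts the maps $E\to V_\ell$.

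*Case $H=K$.* Use the models $E_{m,m}$ for $0\le m\le B$, and the sign representation $E_{1,0}$. For $\ell\le1$, the linear maps in question are small.

For $\ell\ge2$, the constant $e_3\otimes e_3$ is small. The operators $X_3^2$, $X_3\partial_3$ and $\partial_3^2$ depend linearly and $G$-equivariantly on this tensor, so they and their transposes lift. Hence the projection onto $E_{\ell,m}$, namely
$$\prod_{0\le m'\le\ell,\ m'\ne m}\frac{X_3^2+m'^2}{m'^2-m^2},$$
lifts. Follow it by $(X_3\partial_3)^{\ell-m}$ if $m\ge1$, and by $(\partial_3^2)^{\lfloor\ell/2\rfloor}$ if $m=0$. This maps $E_{\ell,m}$ onto its model, as an isometry times a factor between 1 and $2^{\mathrm{poly}}$. By Schur's lemma, all the required linear maps are multiples of these maps or their transposes.

Tensor products of irreducible representations of $K$ are multiplicity-free. Up to order and scale, the invariant trilinear forms on the models are:

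- the inner product, multiplied by a scalar;
- $\langle X_3x,x'\rangle$, multiplied by a coordinate in the sign representation;
- one form on $E_{a,a}\times E_{b,b}\times E_{a+b,a+b}$, for $a,b\ge1$.

Each is the restriction of a $G$-invariant form on the ambient spaces. For the last, use $Q^{a+b}$, which has coefficient of modulus 1 on highest weight vectors. So every bilinear map between models is a multiple of a CG product followed by a projection, with polynomially bounded normalization. It therefore lifts. ∎

**End of the proof of Lemma 4.4.** Start with the branch (4) for $G$. If its weight is less than 1, some nontrivial component of $y$ has norm at least $\eta/\sqrt n$. Apply the maps of Lemma B.3 to all nontrivial components. We obtain polynomially many vectors $u$, of types between 1 and $\min(B,12)$. One of them has norm at least $2\gamma$, for a fixed $\gamma=2^{-\mathrm{poly}}$.

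For each $u$, and each $\omega$ of the same type, put $\hat u=\mathrm{clip}(u/\gamma)$. Add a branch with weight
$$\mathrm{ramp}\big(|u|^2/\gamma^2-1\big)\cdot\mathrm{ramp}\big(2-\Omega_\omega(\hat u)\big).$$
Its value is the saturated circuit of Lemma B.6, evaluated at $(N_\omega^{\circ k}(\hat u),y)$. By Lemma B.2, the maps $\Omega_\omega$ and $N_\omega$ have CG circuits of bandwidth $B$ and bounded cost.

By Lemma B.4(1), some weight equals 1. If the displayed weight is positive, then $\hat u$ is a unit vector, and $N_\omega^{\circ k}(\hat u)$ is within $2^{-k}$ of some $g\omega$. The value of the branch is then within $2^{\mathrm{poly}-k}$ of $gA'(g^{-1}y)$, where the polynomial does not depend on $k$. By Lemma B.5, this vector is within $2^{-p}$ of the convex hull of $\{RA(R^{-1}y):R\in G\}$.

Take $k$ polynomially large, glue by (1), and remove the clips by Lemma A.2. Running the argument with $p+O(1)$ in place of $p$ gives the stated accuracy. ∎

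### B.5 Proof of Theorem 4.5

Apply the readers of Lemma A.3 to the coordinates of $\varphi$. Follow each by the Boolean circuit of Corollary B.1, and glue by (1). Since $T_B^\xi$ is Lipschitz, this gives a plain circuit of cost $\mathrm{poly}(B,p)$ that is within $2^{-p-1}$ of $T_B^\xi$ on the ball of radius $2^p$. Rescale the input to the unit ball and apply Lemma 4.4 with accuracy $2^{-p-1}$. Since $T_B^\xi$ is equivariant, the resulting CG circuit has error at most $2^{-p}$. ∎

### B.6 Proof of Theorem 4.6

(1) Every layer depends only on the projection $P_B$ of its input, so we may replace each activation by $T_B^\xi$. Convert the linear layers by Theorem 3.3. Replace each $T_B^\xi$ by the circuit of Theorem 4.5, with $p+\mathrm{poly}(s)$ bits of accuracy. A CG circuit applied at every point is a TFN with no spatial part.

By the normalization of $\lambda$, the linear layers are $2^{O(s)}$-Lipschitz for the supremum norm. Stability therefore gives the error bound and the bound on features.

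(2) Consider a product $Q^c(x\otimes y)$ with $x\in V_a$, $y\in V_b$ and $a,b,c\le B$. The functions $x_i(R)=(R^{-1}x)_i$ and $y_j(R)=(R^{-1}y)_j$ lie in $\mathcal H_B$, and depend linearly and equivariantly on $x$ and $y$. Moreover,
$$\sum_{i,j}Q^c_{0ij}\,x_i(R)y_j(R)=\big(R^{-1}Q^c(x\otimes y)\big)_0 .$$
The right side lies in $\mathcal H_B$, and it determines $Q^c(x\otimes y)$ through an equivariant linear map of norm $\sqrt{2c+1}$. We may thus replace each product on the left by
$$P_B(x_iy_j)=\tfrac14P_B\big((x_i+y_j)^2\big)-\tfrac14P_B\big((x_i-y_j)^2\big).$$
After rescaling, Theorem 4.2 approximates every product layer by a Wigner circuit of bandwidth $B$ and polynomial cost.

By Theorem 3.3, the affine gates and the original linear layers are $\mathrm{SE}(3)$-convolution layers of bandwidth $B$. An activation between two such layers acts as $T_B^\xi$. It remains to carry a feature $\varphi$ unchanged through an activation. For ReLU, use $\varphi=T_B^\xi(\varphi)-T_B^\xi(-\varphi)$. For the other activations, use
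$$\varphi\approx\frac{T_B^\xi(t_0+h\varphi)-T_B^\xi(t_0-h\varphi)}{2h\,\xi'(t_0)},\qquad h=2^{-\mathrm{poly}(s,p)},$$
with $t_0$ as in Section B.3. In both formulas the final combination has no constant term, so it can be absorbed into the next layer, even a spatial one. No spatial part is added, and stability gives the stated bounds. ∎

### B.7 Proof of Proposition 4.7

We evaluate all networks at the single point of the cloud.

(1) A fixed CNN computes $|t|$ from a scalar input $t\in[-1,1]$. A TFN of cost $s$ computes a polynomial of degree at most $2^s$. By Bernstein's theorem [29], every polynomial of degree $d\ge1$ is at uniform distance at least $c/d$ from $|t|$. Hence $s\ge p-O(1)$.

(2) We have $\kappa_r(0)=0$ whenever $\ell_r\ge1$, so the linear layers do not mix types. Norm and gated non-linearities only rescale the non-scalar components. An input of type 1 therefore never produces a nonzero feature of type 2. But the ReLU of $R\mapsto R_{33}$ has a nonzero component of type 2, because $\int_0^1t\,(3t^2-1)\,dt\ne0$.

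(3) As input, take a fixed nonzero vector of type 1, together with scaled scalars that list the clauses of a 3-CNF formula in $n$ variables. The first layer produces $t(R)=(1+R_{33})/2$, which is uniform on $[0,1]$ under $\mu$.

Multi-view layers can run any ReLU network separately at each $R$. Extract $n$ digits of $t(R)$ as in Lemma A.3, with $\zeta=2^{-2n-4}$, and evaluate the formula on them. The digits are correct outside a set of measure $2^{-n-3}$. A last layer averages over $R$. This network has cost $\mathrm{poly}(n)$, and it returns the fraction of satisfying assignments to within $2^{-n-3}$.

Suppose that a TFN of cost $\mathrm{poly}(n)$ were $2^{-n-3}$-close to it. By stability, the TFN could be evaluated to within $2^{-n-3}$ in fixed-point arithmetic with $\mathrm{poly}(n)$ bits, its rounded coefficients being hard-wired. Multiplying by $2^n$ and rounding would count the satisfying assignments with a Boolean circuit of polynomial size. ∎
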